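# WORST-CASE CONCENTRATION OF MISSPECIFIED POSTERIOR DISTRIBUTIONS WITHOUT ENVELOPE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observations with law $Q$ and density $q$ are fitted by a model $\{h_\sigma,\sigma\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact and convex. We assume that the model is Lipschitz in Hellinger distance, that the log-likelihood is Lipschitz in $L_2(Q)$, that the Kullback–Leibler divergence is finite and grows quadratically from its minimizer $\theta$, and that the prior density is bounded, and continuous and positive at $\theta$. No envelope is assumed. For every law of $q/h_\theta$ we determine the worst-case rate of posterior concentration. It takes different forms for $d=1$, $d=2$ and $d\ge3$. Among laws with finite $\chi^2$-divergence, the worst rates are $n^{-1/2}$, $(\log n/n)^{1/2}$ and $(\log n\log\log n/n)^{1/2}$. The lower bounds hold for fixed twice differentiable models, along subsequences. For $d\ge3$ they show that the concentration theorem of Abraham and Cadre fails, whatever the centre, if their Hessian envelope is weakened at one point to a uniform moment bound.

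## 1. Introduction

Consider an independent sample $x_1,\dots,x_n$ from a law $Q$ with density $q$ with respect to a measure $\nu$. A family of $\nu$-densities $\{h_\sigma,\sigma\in\Theta\}$, with $\Theta\subset\mathbb R^d$, and a prior $\pi$ produce a posterior $\pi_n$. The family need not contain $q$. We write $\theta$ for the parameter closest to $q$ in Kullback–Leibler divergence.

When $q=h_\theta$, Le Cam's theorem gives a normal limit at scale $n^{-1/2}$ in every dimension, and the only smoothness it needs is differentiability in quadratic mean (van der Vaart, 1998, Theorem 10.1). Results for $q\ne h_\theta$ ask for more. Berk (1966) uses integrable envelopes, that is, expectations of suprema over the parameter. Abraham and Cadre (2008), extending Strasser (1976), use a local envelope for the Hessian of the log-likelihood. They prove that the posterior mass farther than $(k\log n/n)^{1/2}$ from the maximum likelihood estimate is below any given power of $1/n$, provided that $k$ is large.

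The closest later work is Kleijn and van der Vaart (2012), where the rate $n^{-1/2}$ is derived from a Lipschitz envelope with an exponential moment. Other substitutes are score moments of order larger than $d$ (Bunke and Milhaud, 1998), exponential moments of the score (Panov and Spokoiny, 2015), concavity (Brunel, 2026), and covering numbers for testing (Kleijn and van der Vaart, 2006). Bochkina (2022) reviews the subject. The inconsistency example of Grünwald and Langford (2007) concerns a countably infinite family rather than a smooth parametric one.

We ask what remains when the Fisher information and the second moment of the score under $Q$ are merely bounded. The answer depends on the largest observed values of $\Lambda=\log(q/h_\theta)$. The worst-case radius of the posterior is $(R_n/n)^{1/2}$, where $R_n$ is essentially

- a constant, if $d=1$;
- the largest value $M_n$ of $\Lambda(x_i)$, if $d=2$;
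- the sum of the $\log M_n$ largest values, if $d\ge3$.

The upper bound holds for every model satisfying the hypotheses of Section 2. For every possible law of $\Lambda$ with finite mean, examples show that no faster rate holds for all such models. Typical orders of $R_n$ are as follows.

| Upper tail of $\Lambda$ | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| bounded | $1$ | $1$ | $1$ |
| $Q(\Lambda>t)\asymp e^{-\alpha t}$ | $1$ | $\log n$ | $\log n\,\log\log n$ |
| $Q(\Lambda>t)\asymp t^{-\alpha}$, $\alpha>1$ | $1$ | $n^{1/\alpha}$ | $n^{1/\alpha}(\log n)^{1-1/\alpha}$ |

The examples satisfy all the hypotheses of Abraham and Cadre except the Hessian envelope at the single point $\theta$, and the expected norm of the Hessian is bounded on $\Theta$. For $d\ge3$ the radius $(k\log n/n)^{1/2}$ is then too small around every centre, even when the $\chi^2$-divergence of $q$ from $h_\theta$ is arbitrarily small. The missing factor is exactly $(\log\log n)^{1/2}$. We also find that, for $d\ge2$, the normal limit holds throughout our class of differentiable models precisely when $q/h_\theta$ is bounded.

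Several ingredients are classical. Narrow peaks of the likelihood have long been used against maximum likelihood (Le Cam, 1990), although they do not disturb a correctly specified regular posterior. Our peaks are arranged like the sets with large intersection of Falconer (1994). The upper bound uses the inequality of Trudinger (1967) in the plane. In higher dimension it uses chaining along doubly exponential nets (Talagrand, 2005), with truncated links as in Ossiander (1987). The main point is that each link has only boundedly many exceptional observations, and that this count can be attained.

Section 2 lists the hypotheses. Section 3 contains the upper bound and the examples. Section 4 treats the normal approximation.

## 2. Notations and hypotheses

The set $\Theta$ is compact and convex, and $\theta$ is an interior point. The function $h_\sigma(x)$ is positive and jointly measurable. We write $|\cdot|$ for Euclidean norms and for the volume of a set, and we put $Q(g)=\int g\,dQ$ and $Q(g;B)=Q(g\mathbf 1_B)$. Expectation under $Q^{\otimes n}$ is denoted by $E$. Let
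$$f_\sigma=-\log h_\sigma,\qquad \ell_\sigma=f_\theta-f_\sigma,\qquad \Lambda=\log(q/h_\theta).$$
The posterior $\pi_n$ has a density proportional to $\exp\sum_i\ell_\sigma(x_i)$ with respect to $\pi$.

Our hypotheses involve constants $b,L>0$ and are required for all $\sigma,\tau\in\Theta$.

**A1)** $\int(\sqrt{h_\sigma}-\sqrt{h_\tau})^2d\nu\le L^2|\sigma-\tau|^2$.

**A2)** $Q((f_\sigma-f_\tau)^2)\le L^2|\sigma-\tau|^2$.

**A3)** $b|\sigma-\theta|^2\le Q(f_\sigma-f_\theta)\le L|\sigma-\theta|^2$.

**A4)** $\pi$ has a bounded Lebesgue density $p$, which is continuous and positive at $\theta$.

In a continuously differentiable model, A1) and A2) follow from bounds on the Fisher information and on $Q(|f'_\sigma|^2)$, by integration along segments. The normal approximation requires one more hypothesis.

**A5)** The map $\sigma\mapsto\sqrt{h_\sigma}\in L_2(\nu)$ is differentiable at $\theta$. So is $\sigma\mapsto f_\sigma-f_\theta\in L_2(Q)$, with derivative $f'_\theta$. For a positive definite matrix $A_\theta$,
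$$Q(f_\sigma-f_\theta)=\tfrac12(\sigma-\theta)^TA_\theta(\sigma-\theta)+o(|\sigma-\theta|^2).$$

For comparison, here are the hypotheses of Abraham and Cadre (2008), with their numbering.

- (1a) $f_\sigma$ has an integrable upper envelope near each point.
- (1b) $\theta$ is the unique minimizer of $Q(f_\sigma)$.
- (1c) Each function $\sigma\mapsto f_\sigma(x)$ is continuous, and $C^2$ in the interior.
- (1d) $|f''_\sigma|$ has an integrable envelope near each point.
- (1e) Every $Q(f''_\sigma)$ is positive definite, and $Q(f'_\theta f'^T_\theta)$ is finite and invertible.
- (2) The maximum likelihood estimate $\theta_n$ tends to $\theta$ almost surely at some deterministic rate.
- (3) Near $\theta$ the prior has a density, which is continuous and positive at $\theta$.
- (4) Almost surely, the prior mass within $n^{-1/2}$ of $\theta_n$ decays no faster than a fixed power of $n$.

These do not contain A1) or A2), so our upper bound complements their theorem rather than containing it.

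Let $T_n(m)$ be the sum of the $m$ largest of $\Lambda_+(x_1),\dots,\Lambda_+(x_n)$, or of all of them if $m>n$. Put $M_n=3+T_n(1)$ and
$$R_n=\begin{cases}1,&d=1,\\ M_n,&d=2,\\ 3+T_n(\lceil\log M_n\rceil),&d\ge3.\end{cases}$$
The law of $R_n$ depends only on $d$, $n$ and the law $\mu$ of $\Lambda$ under $Q$. We call a law $\mu$ on $\mathbb R$ *admissible* if
$$\int e^{-y}\mu(dy)\le1\quad\text{and}\quad\int y_+\,\mu(dy)<\infty.$$
The first condition always holds for the law of $\Lambda$. The second says that the Kullback–Leibler divergence is finite.

For every $y>0$ we have $T_n(m)\le my+\sum_i(\Lambda(x_i)-y)_+$. If $\mu$ is admissible, then $\log M_n=O_P(\log n)$, and therefore
$$R_n=o_P(n).\tag{1}$$
The same inequality gives the upper bounds in the table. The lower bounds follow by counting the observations above a threshold.

## 3. Concentration properties and their optimality

### 3.1 An upper bound around the limiting parameter

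**Theorem 1** *Assume A1)–A4). There is a constant $k=k(d,L,b)$ such that*
$$\lim_{t_0\to\infty}\ \sup_{n\ge1}\ Q^{\otimes n}\Big(\exists\,t\ge\max(t_0,kR_n):\ \pi_n\big(n|\sigma-\theta|^2\ge t\big)>e^{-bt/10}\Big)=0.$$

The proof bounds the integrated likelihood on the shells
$$U_N=\{\sigma\in\Theta:\ N\le n|\sigma-\theta|^2<4N\}.$$
In this subsection $C$ denotes constants depending only on $d$ and $L$, the number $N$ exceeds such a constant, and $\gamma=1/(12d)$.

Extend $\sigma\mapsto h_\sigma$ to $\mathbb R^d$ by composing it with the nearest-point projection onto $\Theta$. This preserves A1) and A2). Write $\sigma=\theta+4s\sqrt{N/n}$ and use $s$ as the index. The shell $U_N$ then corresponds to a subset of $K=[-\frac12,\frac12]^d$. Define
$$g_s=\begin{cases}\ell_s,&d\le2,\\ \max(\ell_s,-N)\,\mathbf 1_{\{\Lambda\le N\}},&d\ge3,\end{cases}$$
and
$$W(s)=\sum_{i=1}^n\big(g_s(x_i)-Q(g_s)\big),\qquad \psi_s=\frac{h_s}{q}\mathbf 1_{\{\ell_s>1\}}.$$
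We have $g_0=0$ and, by A2),
$$nQ((g_s-g_{s'})^2)\le CN|s-s'|^2.\tag{2}$$
On $\{\ell_s>1\}$ we have $\sqrt{h_s}-\sqrt{h_\theta}\ge(1-e^{-1/2})\sqrt{h_s}$. Together with A1), this gives the first of the following inequalities for $s\in K$:
$$nQ(\psi_s)\le CN,\qquad e^{g_s}\le e^{\Lambda_+}(e+\psi_s).\tag{3}$$
The second follows by separating the cases $\ell_s\le1$ and $\ell_s>1$.

Three lemmas control $\int_Ke^{W}$, one for each range of $d$.

**Lemma 1** *For every cube $D\subset K$, the function $s\mapsto g_s(x)$ belongs to the Sobolev space $H^1(D)$ for $Q$-almost every $x$, and*
$$nQ\Big(\int_D|\nabla g_s|^2ds\Big)\le CN|D|.$$
*If $d=1$, then $E\,(\operatorname{ess\,sup}_K|W|)^2\le CN$.*

**Proof** Let $\mathbf e$ be a coordinate vector. By (2), the integral $\int_Dj^2(g_{s+\mathbf e/j}-g_s)^2ds$ has expectation at most $CN|D|/n$. By Fatou's lemma, so does its lower limit as $j\to\infty$. Where this lower limit is finite, a subsequence of the difference quotients converges weakly in $L_2(D)$. The limit is the weak derivative, and its squared norm is at most the lower limit. This proves the first claim.

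If $d=1$, then $\operatorname{ess\,sup}_K|W|\le|\int_KW|+(\int_K|W'|^2)^{1/2}$. By independence, both terms have second moment at most $CN$. □

**Lemma 2** *Let $d=2$. With probability at least $1-CN^{-\gamma}$,*
$$\int_Ke^{W(s)}ds\le\exp\big(CN^{1-\gamma}+T_n(1)\big).$$

**Proof** We use the following standard form of the inequality of Trudinger (1967). There is an absolute constant $C_0$ such that, for every square $D$ and every $F\in H^1(D)$,
$$\log\Big(\frac1{|D|}\int_De^F\Big)\le\frac1{|D|}\int_DF+C_0\Big(1+\int_D|\nabla F|^2\Big).\tag{4}$$

Cut $K$ into $\lceil N^{1/4}\rceil^2$ equal squares $D$. Call an observation $x$ *heavy for $D$* if $\int_D|\nabla g_s(x)|^2ds>N^{7/8}$, and *light* otherwise. Lemma 1 gives $nQ(\text{heavy})\le CN^{-3/8}$. The probability that some square has two heavy observations is therefore at most $CN^{1/2}N^{-3/4}$.

For $s\in D$, let
$$W^D(s)=\sum_{i:\,x_i\text{ light}}g_s(x_i)-nQ(g_s;\text{light}).$$
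By (2) and the Cauchy–Schwarz inequality, $n|Q(g_s;\text{heavy})|\le C\sqrt N$. Hence
$$W(s)\le W^D(s)+C\sqrt N+\sum_{i:\,x_i\text{ heavy}}g_s(x_i).\tag{5}$$

The gradient of $W^D$ is a sum of $n$ independent, identically distributed, centred elements $\xi_i$ of $L_2(D;\mathbb R^2)$. They satisfy $\|\xi_i\|^2\le4N^{7/8}$ and $nE\|\xi_1\|^2\le CN^{1/2}$. Expanding the fourth power gives
$$E\|\nabla W^D\|^4\le nE\|\xi_1\|^4+3(nE\|\xi_1\|^2)^2\le CN^{11/8}.$$
The average of $W^D$ over $D$ is centred and has variance at most $CN$. Since $\gamma=1/24$, the probability that this average or $\|\nabla W^D\|^2$ exceeds $N^{1-\gamma}$ for some $D$ is at most
$$CN^{1/2+11/8-2+2\gamma}=CN^{-\gamma}.$$
By (4), outside this event all the events
$$G_D=\Big\{\int_De^{W^D}\le|D|\,Y\Big\},\qquad Y=\exp\big((1+2C_0)N^{1-\gamma}\big),$$
occur.

When $x_i$ is heavy for $D$, the function $W^D$ coincides with a function of the other observations alone. Integrating first over $x_i$ and using (3), we obtain
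$$E\sum_D\sum_i\mathbf 1_{G_D}\mathbf 1_{\{x_i\text{ heavy for }D\}}\int_De^{W^D(s)}\psi_s(x_i)\,ds\le CNY.$$
The double sum is thus at most $CN^2Y$ with probability at least $1-1/N$. On the intersection of the good events, each square has at most one heavy observation. Then (3) and (5) give
$$\int_Ke^W\le e^{C\sqrt N+T_n(1)}\,(eY+CN^2Y).\qquad□$$

**Lemma 3** *Let $d\ge3$. There is an integer $m\le C\log N$ such that, with probability at least $1-CN^{-\gamma}$,*
$$\int_Ke^{W(s)}ds\le\exp\big(CN^{1-\gamma}+T_n(m)\big).$$

**Proof** Put $\delta_0=2^{-\lceil(\log_2N)/(8d)\rceil}$ and $\delta_j=\delta_{j-1}^2$. Let $J$ be the first index with $\delta_J\le e^{-2N}$, and let $m=2dJ\le C\log N$. Partition $K$ into nested dyadic cubes of sides $\delta_0,\dots,\delta_J$. Let $s_j$ be the centre of the cube of side $\delta_j$ that contains $s$.

*Step 1: the chain.* There are at most $CN^{1/8}$ points $s_0$. By (2) and Chebyshev's inequality, with probability at least $1-CN^{-3/8}$ they all satisfy
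$$|W(s_0)|\le N^{3/4},\qquad\max_i|g_{s_0}(x_i)|\le N^{3/4}.\tag{6}$$

Fix $1\le j\le J$, and write $\delta=\delta_{j-1}$ and $t_j=\sqrt{N\delta}$. There are at most $\delta^{-2d}$ links $\Delta_j=g_{s_j}-g_{s_{j-1}}$. Each satisfies $nQ(\Delta_j^2)\le CN\delta^2$, so that
$$nQ(|\Delta_j|>t_j)\le C\delta,\qquad nQ(|\Delta_j|;|\Delta_j|>t_j)\le C\sqrt N\,\delta^{3/2}.$$
Call $i$ *exceptional* for the link if $|\Delta_j(x_i)|>t_j$. A given link has more than $2d$ exceptional indices with probability at most $(C\delta)^{2d+1}$. By Bernstein's inequality and the last display, with probability at least $1-\delta^{2d+1}$,
$$\sum_i\Delta_j(x_i)\mathbf 1_{\{|\Delta_j(x_i)|\le t_j\}}-nQ(\Delta_j)\le C\sqrt{N\delta}\,\log(1/\delta).\tag{7}$$
Take a union bound over all links and levels. Except with probability $C\sum_j\delta_{j-1}\le CN^{-1/(8d)}$, every link satisfies (7) and has at most $2d$ exceptional indices. We work on this event and on (6).

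Let $I(s)$ be the set of indices that are exceptional for some link of $s$. It has at most $m$ elements. For each $i\in I(s)$, telescoping and (6) give
$$\sum_j\Delta_j(x_i)\mathbf 1_{\{|\Delta_j(x_i)|>t_j\}}\le g_{s_J}(x_i)+N^{3/4}+\sum_jt_j.$$
Both the thresholds $t_j$ and the right-hand sides of (7) sum to at most $C\sqrt N$. Therefore
$$W(s_J)\le CN^{3/4}\log N+\sum_{i\in I(s)}g_{s_J}(x_i).$$

Put $\Gamma_s=g_s-g_{s_J}$. Apply (3) to each $i\in I(s)$ and expand the product. This yields
$$e^{W(s)}\le\exp\big(CN^{3/4}\log N+T_n(m)\big)\,X(s),\tag{8}$$
where
$$X(s)=\Big(\sum_{F}\prod_{i\in F}\psi_{s_J}(x_i)\Big)\prod_{i=1}^ne^{\Gamma_s(x_i)-Q(\Gamma_s)}$$
and $F$ ranges over all subsets of $\{1,\dots,n\}$ with at most $m$ elements.

*Step 2: the expectation of $X(s)$.* The function $\Gamma_s$ vanishes where $\Lambda>N$. Elsewhere $q\le e^Nh_\theta$, and the truncation at $-N$ gives
$$|e^{\Gamma_s/2}-1|\le e^{N/2}\,\frac{|\sqrt{h_s}-\sqrt{h_{s_J}}|}{\sqrt{h_\theta}}.$$
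For all real $y$ we have $e^y-1-y\le C(y^2+(e^{y/2}-1)^2)$. Hence A1) and (2) imply
$$0\le n\log Q\big(e^{\Gamma_s-Q(\Gamma_s)}\big)\le nQ(e^{\Gamma_s}-1-\Gamma_s)\le CNe^{2N}\delta_J^2\le C.$$
By (2) we also have $|Q(\Gamma_s)|\le C$.

If $\Gamma_s>0$ and $\psi_{s_J}>0$, then $\Lambda\le N$ and $\ell_s>\ell_{s_J}>1$, so that $\psi_{s_J}e^{\Gamma_s}=\psi_s$. In all cases, therefore, $\psi_{s_J}e^{\Gamma_s}\le\psi_{s_J}+\psi_s$. Independence and (3) now give
$$EX(s)\le C\sum_{l=0}^m\binom nl\Big(\frac{CN}{n}\Big)^l\le e^{C(\log N)^2}.$$
By Markov's inequality, $\int_KX\le Ne^{C(\log N)^2}$ with probability at least $1-1/N$. Integrating (8) ends the proof. □

**Proof of Theorem 1** Let $m_N$ be $0$ if $d=1$, $1$ if $d=2$, and the integer of Lemma 3 if $d\ge3$. We claim that, with probability at least $1-CN^{-\gamma}$, either $R_n>N$ or
$$\int_{U_N}\exp\Big(\sum_i\ell_\sigma(x_i)\Big)d\sigma\le n^{-d/2}\exp\big(-bN+CN^{1-\gamma}+T_n(m_N)\big).\tag{9}$$

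For $d\le2$ this follows from A3) and Lemmas 1 and 2. Let $d\ge3$, so that $R_n\ge M_n$. If $nQ(\Lambda>N)>\sqrt N$, then $R_n>N$ except with probability $e^{-\sqrt N}$. Otherwise, use the inequality $g_s\le\ell_s+\ell_s^2/N+|\ell_s|\mathbf 1_{\{\Lambda>N\}}$. With A2), A3) and the Cauchy–Schwarz inequality, it gives
$$nQ(g_s)\le-bN+CN^{3/4}\quad\text{on }U_N.$$
When $R_n\le N$, we have $\ell_s(x_i)\le g_s(x_i)$ for all $i$. Lemma 3 then proves the claim.

Next we choose $k\ge4$ such that
$$N\ge kR_n/4\quad\Longrightarrow\quad T_n(m_N)\le bN/4.\tag{10}$$
This is immediate for $d\le2$. For $d\ge3$ we have $R_n\le M_n^2$, so $\log N\le\log(N/R_n)+2\log M_n$. Since $T_n(m)\le\lceil m/m'\rceil T_n(m')$ for all $m,m'\ge1$,
$$T_n(m_N)\le CR_n\big(1+\log(N/R_n)\big).$$
This gives (10) for large $k$.

It remains to bound the denominator of the posterior. Let $B=\{\sigma\in\Theta:n|\sigma-\theta|^2\le1\}$. By A4), $n^{d/2}\pi(B)$ is bounded away from zero. The $\pi$-average of $\sum_i\ell_\sigma(x_i)$ over $B$ has mean at least $-L$ and variance at most $L^2$. By Jensen's inequality, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $n$,
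$$\int_\Theta\exp\Big(\sum_i\ell_\sigma(x_i)\Big)\pi(d\sigma)\ge c_\varepsilon n^{-d/2}$$
with probability at least $1-\varepsilon$.

Apply the claim to every power of four $N>t_0/4$. For large $t_0$, the failure probabilities sum to less than $\varepsilon$. Outside the exceptional events, (9) and (10) give $\pi_n(U_N)\le e^{-bN/2}$ for all such $N\ge kR_n/4$, again provided that $t_0$ is large. The set $\{n|\sigma-\theta|^2\ge t\}$ is covered by the shells with $N>t/4$. For $t\ge\max(t_0,kR_n)$, its mass is thus at most $2e^{-bt/8}\le e^{-bt/10}$. □

### 3.2 Models that attain the bound

**Theorem 2** *Let $d\ge2$ and let $\mu$ be admissible. Let $a_n\to\infty$ be such that, when $\Lambda$ has law $\mu$,*
$$\beta=\limsup_nQ^{\otimes n}(R_n\ge a_n)>0.$$
*There are a law $Q$ and a model on $\Theta=[-1,1]^d$, with $\theta=0$, that have the following properties under the uniform prior.*

*i) $\Lambda$ has law $\mu$, and A1)–A5) hold.*

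*ii) Hypotheses (1a)–(1c), (1e) and (2)–(4) of Abraham and Cadre hold. Hypothesis (1d) holds at every $\sigma\ne\theta$, and $\sup_\sigma Q(|f''_\sigma|)<\infty$.*

*iii) Along a subsequence, the event*
$$\pi_n\Big(n|\sigma-\theta|^2\le\frac{a_n}{125\,d}\Big)\le e^{-a_n/20}$$
*has probability at least $\beta-o(1)$ if $d\ge3$, and at least $\beta/2-o(1)$ if $d=2$.*

The construction gives each observation with a large value of $\Lambda$ a randomly translated pattern of likelihood peaks. The pattern has small energy, yet for $d\ge3$ many of its translates always overlap. In this subsection $C$ depends only on $d$.

**Lemma 4** *Let $a$ be large. Put $(m,\lambda)=(1,1)$ if $d=2$, and $(m,\lambda)=(\lfloor\frac13\log a\rfloor,a)$ if $d\ge3$. There is a smooth $\mathbb Z^d$-periodic function $w:\mathbb R^d\to[0,1]$ whose integrals over $[0,1]^d$ satisfy*
$$\lambda\int(w+|\nabla w|)\le a^{-2},\qquad\lambda\int\big(a|\nabla w|^2+|\nabla^2w|\big)\le C,\tag{11}$$
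*and such that, for all $u_1,\dots,u_m\in\mathbb R^d$,*
$$\big|\{s\in[0,1]^d:\ w(s-u_1)=\dots=w(s-u_m)=1\}\big|\ge e^{-a/8}.\tag{12}$$

**Proof** Fix a smooth $\Phi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

For $d=2$, define
$$w(s)=\Phi\Big(\frac{20}{a}\log\frac{a^{-4}}{|s|}\Big)\quad\text{on }[-\tfrac12,\tfrac12]^2,$$
with $w(0)=1$, and extend it periodically. It vanishes for $|s|\ge a^{-4}$ and equals $1$ for $|s|\le a^{-4}e^{-a/20}$. In between, $|\nabla w|\le C/(a|s|)$ and $|\nabla^2w|\le C/(a|s|^2)$. Integration in polar coordinates gives (11). The inner disc has area at least $a^{-8}e^{-a/10}$, which gives (12).

For $d\ge3$, fix a smooth $\varphi:\mathbb R^d\to[0,1]$, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. Put $\varepsilon_0=\lceil a\rceil^{-4}$ and $\varepsilon_j=\varepsilon_{j-1}^4$, and let
$$\varphi_j(s)=\sum_{z\in\mathbb Z^d}\varphi\Big(\frac{s-\varepsilon_{j-1}z}{\varepsilon_j}\Big),\qquad w=\Phi\Big(\sum_{j=1}^m\varphi_j\Big).$$
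The terms of $\varphi_j$ have disjoint supports. So the integrals of $\varphi_j$, $|\nabla\varphi_j|$, $|\nabla\varphi_j|^2$ and $|\nabla^2\varphi_j|$ are each at most
$$C\varepsilon_{j-1}^{-d}\varepsilon_j^{d-2}=C\varepsilon_{j-1}^{3d-8}\le C\varepsilon_{j-1}.$$
By the chain rule and Minkowski's inequality, the four corresponding integrals for $w$ are at most $Ca^{-4}$. This gives (11).

Every cube of side $2\varepsilon_{j-1}$ contains a cube of side $2\varepsilon_j$ on which $\varphi_j(\cdot-u_j)=1$. Indeed, the lattice $u_j+\varepsilon_{j-1}\mathbb Z^d$ has a point within $\varepsilon_{j-1}/2$ of the centre in each coordinate. Applying this for $j=1,\dots,m$ in turn, we find a cube of side $2\varepsilon_m$ inside the set in (12). Since $4^m\le\sqrt a$, its volume is at least $\exp(-4d\sqrt a\log\lceil a\rceil)\ge e^{-a/8}$. □

**Proof of Theorem 2** *Step 1: the model.* An observation is
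$$x=(y,v,u,z)\in[-\infty,\infty)\times[0,1]\times[0,1]^d\times\mathbb R^d.$$
Under $Q$ the four components are independent, $y$ has law $\mu$, $v$ and $u$ are uniform, and $z$ is standard normal. The probability $\nu$ is defined in the same way, except that $y$ has law $e^{-y}\mu(dy)$ on $\mathbb R$, with the remaining mass at $-\infty$. Thus $q(x)=e^y$.

Take a subsequence $(n_j)$ along which $Q^{\otimes n}(R_n\ge a_n)\to\beta$, and write $a_j$ for $a_{n_j}$. By (1), $a_j/n_j\to0$. Also $\mu$ is unbounded above, since otherwise $R_n$ would be bounded. Let $w_j,m_j,\lambda_j$ be given by Lemma 4 with $a=a_j$, and put
$$r_j^2=\frac{a_j}{500\,d\,n_j}.$$

Define sets $B_j$, depending only on $(y,v)$, as follows.

- If $d=2$, take $B_j\subset\{y\ge a_j-3\}$ with $Q(B_j)=\min(Q(y\ge a_j-3),1/n_j)$.
- If $d\ge3$, take $B_j=\{y>y_j\}\cup\{y=y_j,\ v\le v_j\}$ with $Q(B_j)=a_j/n_j$. Then $y_j\to\infty$.

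In both cases $Q(B_j)\le\lambda_j/n_j\to0$, and each $x$ lies in finitely many $B_j$. After thinning the subsequence, we may assume three things:

- all the $a_j$ exceed a large constant;
- the annuli $O_j=\{2r_j\le|\sigma|\le5\sqrt d\,r_j\}$ are disjoint and contained in the interior of $\Theta$;
- the sets $B_j$ satisfy
$$n_j\sum_{l>j}Q(B_l)\to0.\tag{13}$$

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $K_1=[3,4]\times[0,1]^{d-1}$, and with compact support in $(2,5)\times(-1,2)^{d-1}$. Put $H_j=\mathbf 1_{B_j}\min(y_+,a_j)$ and
$$V_\sigma(x)=\sum_j\ \sum_{\eta=\pm1}H_j(x)\,\chi(\eta\sigma/r_j)\,w_j(\eta\sigma/r_j-u).$$
For each $\sigma$, at most one term is nonzero, and the terms of index $j$ vanish outside $O_j$. The model is
$$h_\sigma(x)=\frac{\exp\big(\sigma^Tz-\frac12|\sigma|^2+V_\sigma(x)\big)}{Z(\sigma)},\qquad Z(\sigma)=\int e^{V_\sigma}d\nu\ge1.\tag{14}$$
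These are densities, because $V_\sigma$ does not involve $z$. Since $h_0=1$, we have $\Lambda=y$. We shall use repeatedly that
$$e^{V_\sigma}\le e^{H_j}\le q\quad\text{on }\{H_j>0\},\ \text{for }\sigma\in O_j.\tag{15}$$

*Step 2: the hypotheses.* For each $x$, the function $\sigma\mapsto V_\sigma(x)$ is smooth and vanishes near $0$. The variable $u$ is uniform and independent of $H_j$, and $Q(B_j)\le C\lambda_jr_j^2/a_j$. Hence (11) gives, for $\sigma\in O_j$,
$$n_jQ(V_\sigma)\le1,\qquad Q(V_\sigma^2)\le\frac{Cr_j^2}{a_j},\qquad Q\big(|\nabla V_\sigma|^2+|\nabla^2V_\sigma|\big)\le C.\tag{16}$$

By periodicity, $Q(V_\sigma)$ and $Z(\sigma)-1$ depend on $\sigma\in O_j$ only through $t=\chi(\sigma/r_j)+\chi(-\sigma/r_j)\in[0,1]$. They are equal to
$$t\,Q(H_jw_j(u))\quad\text{and}\quad\int\big(e^{tH_jw_j(u)}-1\big)d\nu.$$
By (11) and (15), these two functions of $t$ and their first two derivatives are at most $Cr_j^2/a_j$. So the derivatives of order $l=0,1,2$ of $Q(V_\sigma)$ and of $\log Z(\sigma)$ are at most $Cr_j^{2-l}/a_j$ in norm on $O_j$.

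Both functions vanish outside the annuli. They are therefore $C^2$ on $\Theta$, they vanish at $0$ together with their first two derivatives, and their Hessians are uniformly small. It follows that each $\sigma\mapsto f_\sigma(x)$ is $C^2$. Moreover,
$$Q(f_\sigma)=\tfrac12|\sigma|^2-Q(V_\sigma)+\log Z(\sigma)$$
has zero gradient at $0$, and its Hessian lies between $\frac12I$ and $\frac32I$ and equals $I$ at $0$. This gives A3), (1b) and the expansion in A5).

Near any $\sigma\ne0$, the first two derivatives of $V$ are bounded uniformly in $x$. Thus (1d) holds there, and $Q(f''_\sigma)$ is the Hessian just described. At the origin, $f'_0=-z$ and $f''_0=I$. This proves (1e).

By (16), $Q(|f''_\sigma|)$ and $Q(|f'_\sigma|^2)$ are bounded, which gives A2). Under $h_\sigma$, the vector $z-\sigma$ is standard normal, and (15) gives
$$\int|\nabla V_\sigma|^2h_\sigma\,d\nu\le Q(|\nabla V_\sigma|^2).$$
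The Fisher information is thus bounded, which gives A1).

We also have $Q(V_\sigma^2)=o(|\sigma|^2)$ and
$$\int(e^{V_\sigma/2}-1)^2d\nu\le Z(\sigma)-1=o(|\sigma|^2).$$
So the model differs from the normal location model by $o(|\sigma|)$ in both norms of A5), and A5) follows.

Finally, $0\le V_\sigma\le y_+$, so $\sup_\sigma|f_\sigma|$ is integrable. This gives (1a). With the uniform law of large numbers (Jennrich, 1969, Theorem 2), it also gives $\theta_n\to0$ almost surely. Egorov's theorem supplies the deterministic rate in their hypothesis (2). The hypotheses on the prior are clear. This proves i) and ii).

*Step 3: the posterior.* Let $n=n_j$, and drop the index $j$. Let $G$ be the event that some set of at most $m$ observations satisfies $\sum H(x_i)\ge a/5$.

If $d=2$, one observation in $B$ suffices. So $G$ has probability at least $\min(Q^{\otimes n}(R_n\ge a),1-1/e)\ge\beta/2-o(1)$.

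If $d\ge3$, the number of observations in $B$ is binomial with mean $a$. It is therefore at least $m$ with probability tending to one, and the $m$ largest values of $\Lambda$ can then be taken in $B$. Suppose also that $R_n\ge a$.

- If $M_n\ge a$, the largest value gives $H\ge a-3$.
- If $M_n<a$, no value is truncated and $T_n(\lceil\log a\rceil)\ge a-3$. Since $4m\ge\lceil\log a\rceil$, we get $T_n(m)\ge(a-3)/4\ge a/5$.

Hence $G$ has probability at least $\beta-o(1)$.

Let $\zeta=n^{-1/2}\sum_iz_i$, which is standard normal. On $G$, apply (12) to the components $u_i$ of the selected observations. It yields a subset of $rK_1$, of volume at least $r^de^{-a/8}\ge n^{-d/2}e^{-a/8}$, on which $\sum_iV_\sigma(x_i)\ge a/5$. On this subset $n|\sigma|^2\le a/20$. By (15) and (16), we also have
$$n\log Z(\sigma)\le n\int V_\sigma e^{V_\sigma}d\nu\le nQ(V_\sigma)\le1.$$
Consequently,
$$\int_\Theta\prod_ih_\sigma(x_i)\,d\sigma\ge n^{-d/2}\exp\Big(\frac a5-\frac a8-\frac a{40}-|\zeta|\sqrt a-1\Big).$$

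By (13), with probability tending to one no observation lies in a set $B_l$ with $l>j$. Then $V_\sigma(x_i)=0$ for all $i$ and all $|\sigma|\le2r$, and
$$\int_{|\sigma|\le2r}\prod_ih_\sigma(x_i)\,d\sigma\le Cn^{-d/2}e^{|\zeta|^2/2}.$$

We have $\frac15-\frac18-\frac1{40}=\frac1{20}$. The volumes computed in Lemma 4 are in fact at least $e^{-a/9}$ for large $a$, which leaves an additional factor $e^{a/72}$ in the lower bound. With probability tending to one, this factor exceeds $C\exp(|\zeta|\sqrt a+|\zeta|^2/2+1)$. Thus $\pi_n(|\sigma|\le2r)\le e^{-a/20}$ on $G$, apart from an event of vanishing probability. Since $4nr^2=a/(125d)$, this is iii). □

Call $(\epsilon_n)$ a *concentration rate* if $\pi_n(|\sigma-\theta|>k_n\epsilon_n)\to0$ in probability for every $k_n\to\infty$.

**Corollary 1** *Let $\mu$ be admissible and let $n\epsilon_n^2\ge1$. The sequence $(\epsilon_n)$ is a concentration rate in every $d$-dimensional problem that satisfies A1)–A4) with $\Lambda\sim\mu$ if and only if $R_n=O_P(n\epsilon_n^2)$.*

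**Proof** Sufficiency follows from Theorem 1. If $R_n/(n\epsilon_n^2)$ is not tight, then $d\ge2$, and there is $k_n\to\infty$ with $\limsup_nQ^{\otimes n}(R_n\ge k_nn\epsilon_n^2)>0$. Apply Theorem 2 with $a_n=k_nn\epsilon_n^2$. □

### 3.3 Concentration around an arbitrary estimate

Put $\rho_n=\log n$ if $d\le2$, and $\rho_n=\log n\,\log\log n$ if $d\ge3$.

**Theorem 3** *i) Assume A1)–A4), and that $Q((q/h_\theta)^\alpha)<\infty$ for some $\alpha>0$. For every $r>0$ there is $k>0$ such that*
$$Q^{\otimes n}\Big(\pi_n\big(n|\sigma-\theta|^2\ge k\rho_n\big)>n^{-r}\Big)\to0.$$

*ii) Let $d\ge3$, $0<\varepsilon<1$ and $c=1/(625d)$. There is a model that satisfies A1)–A5), property ii) of Theorem 2, and $\int q^2/h_\theta\,d\nu\le1+\varepsilon$, and for which the following holds along a subsequence. For every $r>0$,*
$$Q^{\otimes n}\Big(\inf_{\tau\in\mathbb R^d}\pi_n\big(n|\sigma-\tau|^2>c\rho_n\big)>n^{-r}\Big)\to1.$$

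Taking $\tau=\theta_n$ in ii) shows that the conclusion of Theorem 2 of Abraham and Cadre (2008) fails in this model, for every choice of its constants.

**Proof** i) By Markov's inequality, $M_n\le3+(2/\alpha)\log n$ with probability tending to one. On this event $R_n$ is at most a constant times $\rho_n$. Theorem 1 applies with $t=k\rho_n$ and $k$ large.

ii) Let $\mu$ give weight $\varepsilon$ to the exponential law of rate $2$, and weight $1-\varepsilon$ to the point $-y_0$, where $y_0>0$ solves $(1-\varepsilon)e^{y_0}+2\varepsilon/3=1$. Then $\mu$ is admissible and $\int e^y\mu(dy)\le1+\varepsilon$.

The number of observations with $\Lambda\ge\frac14\log n$ is binomial with mean $\varepsilon\sqrt n$. Hence $R_n\ge\rho_n/5$ with probability tending to one. Take the model of Theorem 2 with $a_n=\rho_n/5$ and $\beta=1$. By that theorem and by i), for some $k$ the set
$$A=\{\sigma\in\Theta:\ c\rho_n<n|\sigma|^2<k\rho_n\}$$
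has posterior mass tending to one in probability along the subsequence.

In (14), both $V_\sigma$ and $Z(\sigma)$ are even in $\sigma$. The ratio of the posterior densities at $\sigma$ and $-\sigma$ is therefore $\exp(2\sqrt n\,\sigma^T\zeta)$. For every $\tau$, one of the points $\pm\sigma$ is at distance at least $|\sigma|$ from $\tau$. It follows that, simultaneously for all $\tau$,
$$\pi_n(A)\le\Big(1+e^{2|\zeta|\sqrt{k\rho_n}}\Big)\,\pi_n\big(n|\sigma-\tau|^2>c\rho_n\big).$$
Since $\sqrt{\rho_n}=o(\log n)$ and $\zeta$ is standard normal, the result follows. □

## 4. Normal approximation of the posterior distribution

Let $F_n$ be the posterior law of $\sqrt n(\sigma-\theta)$, and let $S_n=-n^{-1/2}\sum_if'_\theta(x_i)$. The first half of the next theorem adapts the classical argument. The second half shows that its condition cannot be weakened to any other condition on the tail of $q/h_\theta$.

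**Theorem 4** *Assume A1)–A5). If $d=1$, or if $\Lambda$ is bounded above, then*
$$\big\|F_n-\mathcal N(A_\theta^{-1}S_n,A_\theta^{-1})\big\|_{TV}\to0\quad\text{in probability.}\tag{17}$$
*Conversely, let $d\ge2$ and let $\mu$ be admissible and unbounded above. Then (17) fails in some model that satisfies A1)–A5) with $\Lambda\sim\mu$.*

**Proof** By A5), $Q(f'_\theta)=0$, so $S_n=O_P(1)$. For the converse, $R_n\to\infty$ in probability, and we may choose $a_n\to\infty$ with $Q^{\otimes n}(R_n\ge a_n)\to1$. Theorem 2 iii) then contradicts (17).

In the direct part $R_n$ is bounded. By Theorem 1, $F_n$ has small mass outside a large fixed ball $B$ with high probability, and so does the normal law in (17). Put
$$Y_n(t)=\exp\sum_i\ell_{\theta+t/\sqrt n}(x_i),\qquad\widetilde Y_n(t)=\exp\big(t^TS_n-\tfrac12t^TA_\theta t\big).$$
Since $\sup_B|\log\widetilde Y_n|=O_P(1)$ and A4) holds, it suffices to prove that $\int_B|Y_n-\widetilde Y_n|\,dt\to0$ in probability.

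By A5), the mean and variance of $\log Y_n(t)-\log\widetilde Y_n(t)$ tend to zero for each $t$. By dominated convergence, for every fixed $y$,
$$E\int_B|\min(Y_n,y)-\min(\widetilde Y_n,y)|\,dt\to0.$$
It remains to show that $\int_B(Y_n-y)_+dt$ is small in probability when $y$ and $n$ are large. If $d=1$, this follows from Lemma 1 and A3), which give $\operatorname{ess\,sup}_BY_n=O_P(1)$.

Suppose now that $q\le Ch_\theta$, where constants may depend on the model and on $B$. Write $\sigma=\theta+t/\sqrt n$ and $\ell=\ell_\sigma$. Uniformly in $t\in B$,
$$nQ(e^\ell;\ell>1)\le Cn\int_{\{\ell>1\}}\big(\sqrt{h_\sigma}-\sqrt{h_\theta}\big)^2d\nu\to0.$$
Indeed, the set $\{\ell>1\}$ has vanishing probability under $h_\theta$, so the integral over it of the squared derivative of $\sqrt{h_\sigma}$ at $\theta$ tends to zero.

For $l=1,2$ we have $e^{l\ell}\mathbf 1_{\{\ell\le1\}}\le1+l\ell+C\ell^2$. Since $Q(\ell)\le0$ and $Q(\ell^2)\le C/n$, both $Q(e^{2\ell};\ell\le1)$ and $Q(e^\ell)$ are at most $1+C/n$. Splitting according to whether some $\ell(x_i)$ exceeds $1$, we get
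$$E(Y_n(t)-y)_+\le\frac1y\,Q(e^{2\ell};\ell\le1)^n+nQ(e^\ell;\ell>1)\,Q(e^\ell)^{n-1}\le\frac Cy+o(1),$$
uniformly on $B$. This completes the proof. □
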